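# Level number variance throughout the delocalized phase on random regular graphs, for disorder with a Cauchy component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of levels in an energy window of width $\omega$ for the Anderson model on a random regular graph (RRG) with $N$ sites and any fixed degree $\ge3$. Each site energy is the sum of a bounded random variable and an independent Cauchy variable of fixed, arbitrarily small width. At every energy where the infinite Bethe lattice is delocalized, and for all $1/N\ll\omega\ll1$, we prove that the level number is asymptotically Gaussian with variance $(1+o(1))[(2/\pi^2)\ln(N\omega)+AN\omega^2]$. We give a formula for $A$ and show that $0<A<\infty$. Up to a logarithmic factor, random-matrix rigidity therefore ends at $\omega\sim N^{-1/2}$, as Tikhonov and Mirlin predicted. Disorder without a Cauchy component and the behavior of $A$ at the mobility edge are not treated.

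## I. Introduction

The variance $\Sigma_2(\omega)$ of the number of levels in a window of width $\omega$ measures the rigidity of a spectrum. For real symmetric random matrices it follows the Dyson–Mehta law $(2/\pi^2)\ln(N\omega)$ [1]. In a disordered metal of low dimension this law is expected to hold up to the Thouless energy, the inverse time of diffusion through the sample [2].

On tree-like graphs, level statistics has been central to the debate on whether the delocalized phase is ergodic [3,4]. Metz and Pérez Castillo [5] found numerically that the level compressibility vanishes in this phase. Tikhonov and Mirlin [6] derived a full picture from a supersymmetric saddle-point analysis: in the entire delocalized phase, $\Sigma_2$ at small $\omega$ is the sum of the Dyson–Mehta term and a term proportional to $N\omega^2$. Universality then ends at $\omega_c\sim N^{-1/2}$, although a particle crosses the graph in a time of order $\ln N$.

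Rigorous work has mostly concerned other scales. Delocalization on the Bethe lattice and its mobility edges are studied in Refs. [7,8], and consequences for eigenvectors of finite graphs in Refs. [9,10]. At $\omega\sim1/N$, statistics of the Gaussian orthogonal ensemble (GOE) was recently obtained for RRG without disorder [11,12] and with sufficiently weak box disorder [12]. These results do not control windows containing many levels.

For such windows, Lee [13] treated RRG without disorder when $\omega\gg1/\ln N$. Related results exist for quantum graphs [14] and for band matrices of growing width [15]. The closest analog of the predicted crossover is due to He [16], for sparse matrices whose degree grows as a power of $N$. To our knowledge, neither term of the prediction has been proved for the Anderson model at fixed degree and fixed disorder.

The goal of this work is to prove both terms, for disorder with a Cauchy component. The result covers:

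- (i) every degree $\ge3$;
- (ii) every delocalized energy, however close to a mobility edge, with no weak-disorder assumption;
- (iii) all scales $1/N\ll\omega\ll1$, with exact constants.

The proof has two parts. The first turns Lloyd's averaging identity [17] into a martingale that trades disorder for broadening, in the spirit of the method of characteristics for random matrices [18]. This expresses the variance through energy derivatives of local Green functions. The second and longer part controls those derivatives down to the level spacing. It draws on local resampling [19,11], hyperbolic geometry [20], and the Markov chain given by current conservation [9].

Section II defines the model and states the theorem. Section III treats the self-consistency equation, Sec. IV the Green functions of the finite graph, and Sec. V the spectral correlations. Section VI is a summary.

## II. Model

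Fix $m\ge2$. Let $H_0$ be the adjacency matrix of a uniformly random simple $(m+1)$-regular graph on $N$ vertices, and let
$$H=H_0+\operatorname{diag}(V_x),\qquad V_x=U_x+\mathsf C_x. \tag{1}$$
The $U_x$ are i.i.d. and bounded, for instance uniform on $[-W/2,W/2]$ or zero. The $\mathsf C_x$ are i.i.d. with density $\gamma/[\pi(v^2+\gamma^2)]$, where $\gamma>0$ is fixed. The graph, $U$ and $\mathsf C$ are independent. We write $G(z)=(H-z)^{-1}$ and $\eta=\operatorname{Im}z$. A prime on a Green function denotes $\partial_z$, and $\mathbb H$ is the open upper half-plane.

Let $\mathcal G(z)$ be the diagonal Green function of the infinite Bethe lattice, and $g(z)$ the one at the root of a branch. The law of $g$ solves the self-consistency equation [21]
$$g\overset{d}{=}\Big(V-z-\sum_{i=1}^m g_i\Big)^{-1}, \tag{2}$$
with independent copies $g_i$.

We call $E\in\mathbb R$ **delocalized** if $\operatorname{Im}g(E+i\eta)$ does not tend to zero in probability as $\eta\downarrow0$. This includes almost every point of the essential support of the absolutely continuous spectrum. For $U=0$, the Lyapunov-exponent criterion of Ref. [7] shows that it includes almost every $E$ with $E^2/(m+1)^2+\gamma^2/(m-1)^2<1$.

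Let $\mathbb E_{\gamma'}$ denote the average with Cauchy width $\gamma'$. Define $A=A_0+A_1$ by
$$A_1=\frac1{2\pi^2}\int_0^\gamma\mathbb E_{\gamma-t}\frac{|\mathcal G'(E+it)|^2}{\operatorname{Im}\mathcal G(E+it)}\,dt,\qquad A_0=\lim_{N\to\infty}\frac{\operatorname{Var}\operatorname{Im}\operatorname{Tr}(H_0+U-E-i\gamma)^{-1}}{\pi^2N}. \tag{3}$$

**Theorem.** *Consider model (1) at a delocalized energy $E$. The limit $A_0$ exists and vanishes if $U=0$, and $0<A_1<\infty$.*

*(a) Let $I_N$ be intervals of length $\omega$ whose endpoints tend to $E$, with $N\omega\to\infty$. The number $n$ of eigenvalues in $I_N$ satisfies*
$$\Sigma_2=\operatorname{Var}n=(1+o(1))\Big[\frac2{\pi^2}\ln(N\omega)+AN\omega^2\Big], \tag{4}$$
*and $(n-\mathbb En)/\sqrt{\Sigma_2}$ converges in law to a standard Gaussian.*

*(b) If $z\to E$ and $N\eta\to\infty$, then*
$$\operatorname{Var}\big[\eta\operatorname{Im}\operatorname{Tr}G(z)\big]=(1+o(1))\big[\tfrac14+\pi^2AN\eta^2\big]. \tag{5}$$

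Part (b) counts levels with a Lorentzian window, and $1/4$ is the GOE value. For this window the crossover occurs exactly at order $N^{-1/2}$.

From now on $E$ is a fixed delocalized energy.

## III. Self-consistency equation

The potential has a bounded density. Hence, uniformly in $h\in\overline{\mathbb H}$,
$$\mathbb E\operatorname{Im}(V-h)^{-1}\le C,\qquad \mathbb P(|V-h|^{-1}>L)\le C/L. \tag{6}$$
The right side of (2) is weakly continuous in the input law, in $z\in\overline{\mathbb H}$ and in the Cauchy width. We write $y_i=\operatorname{Im}g_i$.

### A. Uniqueness

**Lemma 1.** *For $\operatorname{Im}z\ge0$, a solution of (2) on $\overline{\mathbb H}$ is carried either by $\mathbb H$ or, only if $z$ is real, by $\mathbb R$. At most one solution is carried by $\mathbb H$.*

*Proof.* The probability that $\operatorname{Im}g=0$ equals its own $m$-th power for real $z$ and vanishes otherwise. This gives the first claim.

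Run the recursion for two solutions on $\mathbb H$ with the same $V$. The Schauder–Tychonoff theorem gives an invariant coupling. Take independent pairs $(g_i,\tilde g_i)$, $0\le i\le m$, from it, and put $\delta_i=g_i-\tilde g_i$. Let $(g,\tilde g)$ be the output formed from $i\ge1$. Then $\mathcal G=g/(1-gg_0)$ is symmetric in all $m+1$ inputs. Consider
$$c=\mathbb E\frac{|g-\tilde g|\sqrt{y_0\tilde y_0}}{|1-gg_0|\,|1-\tilde g\tilde g_0|}=\mathbb E\,|\mathcal G\tilde{\mathcal G}|\sqrt{y_0\tilde y_0}\,\Big|\sum_{i\ge1}\delta_i\Big|.$$
Both $|g|^2y_0/|1-gg_0|^2$ and $y_0/|1-gg_0|^2$ have mean at most $\mathbb E\operatorname{Im}\mathcal G$, so $c<\infty$ by Cauchy–Schwarz.

Exchange the roles of $(g,\tilde g)$ and $(g_0,\tilde g_0)$. Using $\operatorname{Im}g\ge|g|^2\sum_{i\ge1}y_i$, then Cauchy–Schwarz and symmetry, we get
$$c\ge\mathbb E\,|\mathcal G\tilde{\mathcal G}|\,|\delta_0|\sum_{i\ge1}\sqrt{y_i\tilde y_i}=\mathbb E\,|\mathcal G\tilde{\mathcal G}|\sqrt{y_0\tilde y_0}\sum_{i\ge1}|\delta_i|.$$
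The triangle inequality is therefore saturated, so $\delta_i$ lies on a deterministic ray. But $g-\tilde g=g\tilde g\sum_{i\ge1}\delta_i$ has the same law, and $\arg(g\tilde g)$ is strictly monotone in $V$. Hence $g=\tilde g$ almost surely. ∎

By (6) and delocalization, the laws of $g(E+i\eta)$ have a limit point $\mu$ carried by $\mathbb H$. It is the unique such solution at $z=E$.

### B. Linearized equation

A *mark* is a complex random variable $\xi$ defined jointly with an input $g$. Given $m$ independent copies $(g_i,\xi_i)$, let $g_0$ be the output of (2), and set
$$\alpha_i=g_0\sqrt{y_i/y_0},\qquad p_i=|\alpha_i|^2,\qquad \mathcal T\xi=\sum_i\alpha_i^2\xi_i .$$
Then $\sum_ip_i\le1$, with equality for real $z$. Since $\mathcal T\xi$ is a mark of $g_0$, the operation can be iterated.

For input law $\mu$ at $z=E$, put $\tau(g)=\int\operatorname{Im}g\operatorname{Im}\tilde g\,|1-g\tilde g|^{-2}d\mu(\tilde g)\in(0,\frac14]$. Current conservation reads
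$$\mathbb E\Big[\tau(g_0)\sum_ip_i\xi_i\Big]=\mathbb E[\tau(g)\xi]. \tag{7}$$
Indeed, the left side is $m\,\mathbb E[|\mathcal G|^2y_1\tilde y\,\xi_1]$, with $\mathcal G$ symmetric in $g_1,\dots,g_m,\tilde g$. Replacing $m\tilde y$ by $\tilde y+y_2+\dots+y_m$ gives the right side.

Now iterate (2) $\ell$ times, starting from $m^\ell$ independent inputs, called leaves. As a function of one leaf $g$, the output is the Möbius map $W_{11}+W_{1\ell}^2\,g/(1-gW_{\ell\ell})$. Here $W$ is the Green function on the path from the root to that leaf, with all other leaves attached.

The derivative $p^{(\ell)}(g)$ of this map in the hyperbolic metric is the product of the $p_i$ along the path. Its supremum $\bar p_\ell$ over $g$ equals $\tanh(R/2)$, where $R$ is the hyperbolic radius of the image disk. So $\bar p_\ell$ is continuous in $W$. The disk has Euclidean radius $|W_{1\ell}|^2/(2\operatorname{Im}W_{\ell\ell})$ and has $W_{11}$ on its boundary, which gives
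$$\min\Big(1,\frac{|W_{1\ell}|^2}{\operatorname{Im}W_{11}\operatorname{Im}W_{\ell\ell}}\Big)\le6\bar p_\ell. \tag{8}$$

**Lemma 2.** *In (a) and (b), the input law is $\mu$ and $z=E$.*

*(a) Let $f\in L^1(\mu)$. If $f(g_0)=\mathbb E[\sum p_if(g_i)\mid g_0]$, then $f$ is constant. If this holds with $p_i^2$ in place of $p_i$, then $f=0$.*

*(b) $m^\ell\,\mathbb E\bar p_\ell^{\,3/2}\to0$ as $\ell\to\infty$.*

*(c) There is an $\ell$ such that $\|\mathcal T^\ell\xi\|_{5/2}\le\frac12\|\xi\|_{5/2}$ for all marks, whenever the input law, $z$ and the Cauchy width are close enough to $\mu,E,\gamma$.*

*Proof.* (a) Apply Jensen's inequality to $\sqrt{1+|f|^2}$. Equation (7) forces equality, so $f(g_1)=f(g_2)$ almost surely. In the second case, (7) gives $\mathbb E[\tau(g_0)\sum(p_i-p_i^2)|f(g_i)|]\le0$.

(b) Extend the recursion stationarily to the infinite tree. The sums of $(p^{(\ell)})^{3/2}$ over all leaves decrease in $\ell$ to a limit $\xi$ with $\xi_0=\sum p_i^{3/2}\xi_i$. By (7), $\xi=0$. Thus $a_\ell=m^\ell\,\mathbb E(p^{(\ell)})^{3/2}\to0$.

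Choose a compact $K\subset\mathbb H$ such that the two steps nearest the leaf map all of $\mathbb H$ into $K$ with probability at least $1-1/(2m^2)$. This is possible because, with side inputs in a compact subset of $\mathbb H$ and bounded potentials, the first step makes $|g|$ bounded and the second bounds $\operatorname{Im}g$ below. The hyperbolic derivative of a Möbius self-map of $\mathbb H$ varies by a bounded factor on a fixed compact set. Therefore $\bar a_\ell=m^\ell\,\mathbb E\bar p_\ell^{\,3/2}$ obeys $\bar a_\ell\le Ca_{\ell-2}+\frac12\bar a_{\ell-2}$, and tends to zero.

(c) Write $\|\cdot\|$ for the $L^{5/2}$ norm. First suppose $\mathbb P(\xi\ne0)\le\epsilon$. Since $|\mathcal T^\ell\xi|$ is at most the largest modulus of a leaf mark,
$$\|\mathcal T^\ell\xi\|^{5/2}\le\big(m^\ell\,\mathbb E\bar p_\ell^{\,5/2}+m^{2\ell}\epsilon\big)\|\xi\|^{5/2}.$$
By (b) and continuity, we can fix $\ell_1$ and $\epsilon$ so that $\mathcal T^{\ell_1}$ at least halves the norm of such marks, for all data near $\mu,E,\gamma$.

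Next suppose $|\xi|\le1$, with data exactly $\mu,E,\gamma$. By (7), one application of $\mathcal T$ lowers $\mathbb E\,\tau|\xi|^2$ by
$$\mathbb E\,\tau(g_0)\sum_{i<j}p_ip_j|\xi_i-\xi_j|^2.$$
If two consecutive decrements vanish, both $\xi$ and $\xi g_0^2/|g_0|^2$ are constant, so $\xi=0$. The joint laws of $(g,\xi)$ form a compact set. Hence two steps give a uniform decrement as long as $\mathbb E\,\tau|\xi|^2$ exceeds a given positive number. As $\tau>0$, it follows that $b_j=\sup_{|\xi|\le1}\|\mathcal T^{j\ell_1}\xi\|\to0$. By the same compactness, each $b_j$ is upper semicontinuous in the data.

Split a general mark at modulus $\epsilon^{-2/5}\|\xi\|$. Apply $\mathcal T^{\ell_1}$ to its large part, split the result in the same way, and repeat. This gives
$$\|\mathcal T^{j\ell_1}\xi\|\le\Big(2^{-j}+\epsilon^{-2/5}\sum_{i<j}2^{-i}b_{j-i}+o(1)\Big)\|\xi\|,$$
where $o(1)$ vanishes, for fixed $j$, as the data approach $\mu,E,\gamma$. Take $j$ large. ∎

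## IV. Green function correlations

In this section the graph is drawn from the configuration model, that is, from a uniform pairing of half-edges. The Cauchy width is $\gamma'$. Estimates are uniform for $(z,\gamma')$ in a small enough neighborhood of $(E,\gamma)$, with $M=N\eta\ge1$. Set
$$\theta=0.52,\qquad s=\eta^\theta+M^{-1/2}.$$
Since $s\ge N^{-0.26}$, we have $(\ln N)/N\le Cs^3$.

### A. From the Bethe lattice to RRG

**Comparing blocks.** Blocks of Green functions lie in the set $\mathfrak S$ of complex symmetric matrices $Z$ with $Y=\operatorname{Im}Z>0$. Put
$$\|X\|_Z=\|Y^{-1/2}XY^{-1/2}\|,\qquad d(Z,Z_0)=\min(1,\|Z-Z_0\|_{Z_0}).$$
The *coupling* of two index sets is $D_Z(S,T)=\min(1,\|Y_S^{-1/2}Z_{ST}Y_T^{-1/2}\|)$, where $Y_S$ is the diagonal block on $S$. It increases with the sets, and $|D_Z-D_{Z_0}|\le Cd(Z,Z_0)$.

Cutting edges, joining edges and attaching new vertices act on blocks as holomorphic maps $F$ between such sets $\mathfrak S$. With an absolute constant,
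$$d(F(Z),F(Z_0))\le C\,d(Z,Z_0). \tag{9}$$
To see this, apply the Schwarz lemma to $\lambda\mapsto\langle v,F(Z_0+\lambda(Z-Z_0))v\rangle$ on $|\lambda|<1/\|Z-Z_0\|_{Z_0}$, and polarize. In particular, cutting an edge inside $S$ or $T$ changes $D(S,T)$ by at most an absolute factor.

If $Z,Z_0:\mathbb H\to\mathfrak S$ are holomorphic, then
$$\min(1,\eta\|Z'-Z_0'\|_{Z_0})\le C\,d(Z,Z_0)(z)+C\operatorname*{avg}_{|z_1-z|=\eta/2}d(Z,Z_0)(z_1). \tag{10}$$
Indeed, if $d\le\frac12$ at $z$, the Schwarz and Harnack inequalities bound $Z-Z_0$ on the circle and make the norms there comparable. Cauchy's formula then gives (10).

**Series law.** Take two separate systems, with blocks $Z$ on $S\cup c$ and $W$ on $c\cup T$. Join the two copies of $c$ by unit hoppings. The joint Green function $\tilde G$ satisfies
$$D_{\tilde G}(S,T)\le C\,D_Z(S,c)\,D_W(c,T). \tag{11}$$
For the proof, note that $\tilde G_{ST}=-\tilde G_{Sc}W_{cT}$ and $\tilde G_{Sc}=Z_{Sc}KW_c^{-1}$, where $K=(W_c^{-1}-Z_c)^{-1}$. Since $-\operatorname{Im}K^{-1}=Y_c+W_c^{-1}(\operatorname{Im}W_c)\bar W_c^{-1}$,
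$$\|Y_c^{1/2}KY_c^{1/2}\|\le1,\qquad\|Y_c^{1/2}KW_c^{-1}(\operatorname{Im}W_c)^{1/2}\|\le1.$$
As $\tilde G_S=Z_S+Z_{Sc}KZ_{cS}$, the first bound gives $\operatorname{Im}\tilde G_S\ge(1-D_Z^2)Y_S$, and likewise for $T$. Also $\operatorname{Im}\tilde G_S\ge\tilde G_{Sc}(\operatorname{Im}W_c)\tilde G_{Sc}^*$. Using the former inequality if $D_Z\le\frac12$ and the latter otherwise,
$$\|(\operatorname{Im}\tilde G_S)^{-1/2}\tilde G_{Sc}(\operatorname{Im}W_c)^{1/2}\|\le CD_Z.$$
This proves (11) when $D_W\le\frac12$. The case $D_Z\le\frac12$ is symmetric, and the remaining case is trivial.

**Ward identity.** Since $GG^*=\operatorname{Im}G/\eta$, averaging over a uniform edge $f$ gives, for any Hamiltonian and vertex set $S$,
$$\mathbb E_f\|(\operatorname{Im}G_S)^{-1/2}G_{Sf}\|^2\le2|S|/M. \tag{12}$$

**Insertion.** In a *base* graph, sample independent uniform directed edges $f_c=(x_c,\tilde x_c)$ and cut them.

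- To insert an *edge of depth $\ell$*, add two $m$-ary trees with $\ell$ levels of new vertices, and join their roots by the new edge. Attach $x_c$ to the $c$-th free slot of the first tree and $\tilde x_c$ to that of the second, for $c\le m^\ell$.
- To insert a *vertex*, attach $x_1,\dots,x_{m+1}$ to it, and attach the $\tilde x_c$ to an auxiliary new vertex.

New vertices get fresh potentials. Several insertions may be made at once, and further sampled edges may be left intact.

Suppose $k$ edges are sampled in all. Up to relabeling and a total variation error $O(k^2/N)$, the result is a configuration model in which the inserted objects and the intact sampled edges are independent and uniform. Indeed, the larger graph has this form around uniform marks with probability $1-O(k^2/N)$, and the construction is then invertible. Sampled edges are loops or share a vertex with probability $O(k^2/N)$, and we always include these events in the error.

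For $e=(x,\tilde x)$, let $\mathbf g_e=(G_e^{-1}-\sigma)^{-1}$ be the $2\times2$ block with $e$ cut, where $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For a loop set $\mathbf g_e=0$. Write $g_e=(\mathbf g_e)_{11}$.

The matrix $R_e=(\mathbf g_e^{-1}-i)^{-1}$ is the block with $e$ cut and $-i$ added to the potential at both ends. It has norm at most one. We use it to compactify the space of $\mathbf g$, and we measure distances between laws by the Wasserstein distance in $R$. Let $\Pi_N$ be the empirical law of $\mathbf g_e$. Let $\mathcal M$ be the set of laws of diagonal matrices whose two diagonal entries each have law $\mu$. A Hamiltonian is *$\delta$-good* if $\operatorname{dist}(\Pi_N,\mathcal M)\le\delta$.

**Proposition 3.** *For each $\delta>0$, in a neighborhood of $(E,\gamma)$ depending on $\delta$,*
$$\mathbb P(\text{not }\delta\text{-good})\le C(e^{-cM}+N^{-1}\ln N)\le Cs^3.$$

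*Proof. Step 1: two facts valid for every Hamiltonian.* Put $B=\sigma+i$. The identity $R-\tilde R=(1+RB)(G-\tilde G)(1+B\tilde R)$ shows that $R_e$ is Lipschitz in $G_e$. Changing boundedly many edges and vertices changes $G$ by $O(1/\eta)$ in trace norm, so it moves $\Pi_N$ by $O(1/M)$.

Next, cut a fixed number of sampled edges and add $-i$ at all their ends. Let $R$ be the resulting block and $R_0=\bigoplus R_{f_c}$. With $B$ acting blockwise, the same identity gives
$$R-R_0=(1-XB)^{-1}X(1+BR_0). \tag{13}$$
Here $X$ has zero diagonal blocks and $X_{cc'}=(1+R_{f_c}B)G_{f_cf_{c'}}$. This is a resolvent block with only $f_c$ modified, so the Ward identity bounds its mean square over $f_{c'}$ by $C/M$. Hence $R-R_0\to0$ in conditional probability as $M\to\infty$, uniformly in the Hamiltonian.

*Step 2: excluding non-solutions.* Call $(\Pi,z,\gamma')$, with $0\le\operatorname{Im}z\le1$, a *solution* if $\Pi$ is carried by finite diagonal matrices and is invariant under
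$$\mathbf g=\Big(\operatorname{diag}(V,\tilde V)-z-\sum_{i\le m}\mathbf g_i\Big)^{-1}.$$
Each diagonal entry then solves (2). We claim that every other triple has a neighborhood which $(\Pi_N,z,\gamma')$ visits with probability at most $C(e^{-cM}+1/N)$.

It suffices to find a local move between two graphs, a variable $\phi\in[0,1]$, and numbers $a>b$, $r>0$ with the following property for large $M$. Conditionally on either graph, if its empirical law is within $r$ of $\Pi$, the mean of $\phi$ is at least $a$ for the first graph and at most $b$ for the second. Then $P_N(r')=\mathbb P(\operatorname{dist}(\Pi_N,\Pi)\le r')$ obeys
$$P_N(r')\le(b/a)\,P_{N'}(r'+C/M)+C/N,\qquad N'\in\{N,N-2\},$$
as long as $r'+C/M\le r$. Iterating $cM$ times from $r'=r/2$ proves the claim. There are three cases.

- *$\Pi$ charges infinite $\mathbf g$.* Let the first graph arise from the second by inserting an edge of depth one. Let $\phi$ be a continuous function of its $\mathbf g$, equal to one at infinity and zero for $\|\mathbf g\|\le L$. Averaging over the two fresh potentials bounds $\mathbb E\|\mathbf g\|^{1/2}$ uniformly [22], so we can take $b=C/\sqrt L$.
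- *$\Pi$ is finite but not invariant.* Use the same move, with a continuous $\phi$ that separates $\Pi$ from its image. Equation (13) gives the conditional mean in the base graph.
- *$\Pi$ is not diagonal.* Switch two sampled edges $(x_1,\tilde x_1),(x_2,\tilde x_2)$ to $(x_1,x_2),(\tilde x_1,\tilde x_2)$. This preserves the ensemble. Take $\phi=|R_{x_1\tilde x_1}|$ with both edges cut. By (13), its conditional mean is $\int|R_{12}|\,d\Pi_N+o(1)$ before the switch and $o(1)$ after it.

*Step 3: continuity in $\eta$.* By Lemma 1, for small $\delta$ no solution at $(E,\gamma)$ has distance from $\mathcal M$ in $[\delta/2,\delta]$. By Step 2 and compactness, $\Pi_N$ avoids this shell at all nearby parameters, up to probability $C(e^{-cM}+1/N)$.

Choose a small $\eta_1$ for which the law of $g(E+i\eta_1)$ is so close to $\mu$ that all solutions there have distance less than $\delta/2$ from $\mathcal M$. Near that point, Step 2 gives $\operatorname{dist}(\Pi_N,\mathcal M)<\delta/2$ with the same error. Now descend from $\eta_1$ to $\eta$ in geometric steps. Since $\|\partial_zR_e\|\le1/\eta$, small enough steps cannot jump across the shell. Summing the errors over the $O(\ln N)$ steps completes the proof. ∎

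### B. Different points

**Proposition 4.** *Let $e,f$ be independent uniform edges, and let $J_e$ be the coupling of the two ends of $e$ in $\mathbf g_e$. Then $\|D_G(e,f)\|_3+\|J_e\|_3\le Cs$.*

*Proof.* Insert an edge $f$ of depth $\ell$ using $f_1,\dots,f_k$, $k=m^\ell$, and leave one more sampled edge $e$ intact. Let $Z$ be the base Green function on these $k+1$ edges. For a pair $P$ of them, let $D(P)$ be its coupling in $Z$. A block-diagonal $Z$ would decouple $e$ from $f$, so (9) gives $D(e,f)\le C_k\max_PD(P)$.

Let $\Omega_P$ be the event that every sampled edge outside $P$ has coupling at most $\Lambda M^{-1/2}$ to the union of all the other sampled edges. On $\Omega_P$ we may delete all off-diagonal blocks of $Z$ except that of $P$, at a cost $C_k\Lambda M^{-1/2}$.

After this deletion, $e$ and $f$ are decoupled unless $P=\{e,f_c\}$. In that case (11) bounds their coupling by $CD(P)D_c$. Here $D_c$ is the coupling between $f$ and the $c$-th pair of slots in the inserted trees, with each other pair closed by its matrix $\mathbf g_{f_{c'}}$. Applying this to the pair with largest $D(P)$ gives
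$$D(e,f)^3\le C_k\Lambda^3M^{-3/2}+C_k\sum_PD(P)^3\,\mathbf 1_{\Omega_P^c}+C\sum_cD(e,f_c)^3D_c^3.$$
The last constant does not depend on $\ell$.

Condition on a $\delta$-good base. Then $D_c$ is independent of $(e,f_c)$. By (8), Lemma 2(b) and continuity, $Ck\,\mathbb ED_c^3\le\frac14$ if $\ell$ is large and then $\delta$ and the neighborhood are small.

On such a base, $\operatorname{Im}G_b$ is bounded below for all but a small fraction of the edges $b$. So (12) makes the probability of $\Omega_P^c$, given $P$, as small as we wish when $\delta$ is small and $\Lambda$ is large. With Proposition 3 we obtain
$$\mathbb E_ND^3\le\tfrac12\mathbb E_{N'}D^3+Cs^3,$$
where $N'=N-O(1)$ is the size of the base. Iterating $C\ln N$ times proves the first bound.

For the second, cut $e=(x_1,\tilde x_1)$ and $f=(x_2,\tilde x_2)$, and let $Z$ be the resulting block. By (9), both $D_Z(x_1,x_2)$ and $|D_Z(x_1,\tilde x_1)-J_e|$ are at most $CD_G(e,f)$. The four free half-edges are exchangeable, so $D_Z(x_1,\tilde x_1)$ has the law of $D_Z(x_1,x_2)$. ∎

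We record two consequences. First, by (10),
$$\mathbb E\big\|\eta(\operatorname{Im}G_e)^{-1/2}G'_{ef}(\operatorname{Im}G_f)^{-1/2}\big\|^3\le Cs^3. \tag{14}$$
Second, let $Z$ be the block with $k$ sampled edges cut, and let $Z_0$ be the diagonal part of $\bigoplus\mathbf g_{f_c}$. Then
$$\|d(Z,Z_0)\|_3\le Ck^2s. \tag{15}$$
By (9) and (10), Green functions at inserted edges and vertices, and their derivatives, are therefore given to this accuracy by the tree recursion with leaves $g_{f_c}$. These leaves are i.i.d. given the base.

### C. The same point

We first bound the effect of sites that are nearly isolated by large potentials.

**Lemma 5.** *Let $g_1,g_2,g_3$ be the values of $g_e$ at three independent uniform edges, and let*
$$\Theta=\min\Big(1,\frac{\eta|g_1|^2}{y_1+y_2}+\frac\eta{y_1+y_2+y_3}\Big).$$
*Then $\|\Theta\|_{5/2}\le Cs$. The same holds for three outputs of a fixed number of steps of (2) with sampled leaves.*

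*Proof.* We may assume $s\le\frac12$. Insert three edges of depth $j$, where $j$ is minimal with $m^{j-2}\ge10\log_2(1/s)$. By (15), outside probability $Cs^3\ln^6(1/s)\le Cs^{5/2}$, replacing the $g_i$ by the outputs of the recursion changes $\Theta$ by a bounded factor. By Proposition 3 we may assume that, given the base, $m$ leaves all lie in a fixed compact $K\subset\mathbb H$ with probability at least $\frac12$.

Consider a tree of depth $j$ or $j-1$. Outside probability $s^{10}$, some bottom vertex has all its leaves in $K$. Condition on the leaves and follow the path to such a vertex. Let $\Sigma_i$ be the sum of the inputs at its $i$-th vertex that are not on the path. The product of the outputs along the path is the inverse determinant of a Jacobi matrix with diagonal $V_i-z-\Sigma_i$. Thus the imaginary part $y$ at the root satisfies
$$y\ge c\prod_i(1+|V_i-z-\Sigma_i|)^{-2}.$$
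The factors are conditionally independent. By (6), $1+|V_i-z-\Sigma_i|$ has a bounded moment of order $2\beta$, where $\beta=7/15$. Hence, given the base,
$$\mathbb P(y\le r)\le C^jr^\beta+s^{10}.$$

The inequality $|g_1|^2/(y_1+y_2)\ge1/r$ forces two inputs of $g_1$ to have imaginary part at most $r$. It also forces $y_2\le r|g_1|^2$, and the mean of $|g_1|^{2\beta}$ given its inputs is bounded. This event therefore has probability at most $C(C^jr^\beta+s^{10})^3$. The same bound holds for $y_1+y_2+y_3\le r$.

Integrating gives $\mathbb E\Theta^{5/2}\le C^{3j}\eta^{7/5}+Cs^{5/2}$. The factor $C^{3j}$ is at most a constant times a power of $\ln(1/\eta)$, and $7/5>5\theta/2$. This proves the first claim. The second follows from it and (15). ∎

Define
$$u_e=\eta(g_e'-g_e^2)/\operatorname{Im}g_e,\qquad \varrho_x=\eta G_{xx}'/\operatorname{Im}G_{xx},$$
with $u_e=0$ for loops. Both have modulus at most one, by the Ward identity.

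**Proposition 6.** $\|u_e\|_{5/2}+\|\varrho_x\|_{5/2}\le Cs$.

*Proof.* Differentiating the recursion gives
$$u_0=\sum_i\alpha_i^2\big(u_i+\eta g_i^2/y_i\big).$$
Each inhomogeneous term has modulus at most $\min(1,\eta|g_i|^2/\sum_jy_j)$, so Lemma 5 applies to it.

Insert an edge of the depth $\ell$ given by Lemma 2(c), and apply that lemma conditionally on a good base. With (10), (15) and Proposition 3,
$$\|u\|_{5/2,\,N}\le\tfrac12\|u\|_{5/2,\,N'}+Cs.$$
Iterating $C\ln N$ times bounds $u_e$.

At an inserted vertex, up to an error of norm $Cs$,
$$|\varrho_x|\le\sum_i|u_i|+\min\Big(1,\ \eta\,\frac{1+\sum_i|g_i|^2}{\sum_iy_i}\Big).$$
The sums have $m+1\ge3$ terms, so Lemma 5 applies again. ∎

### D. The universal part

Level correlations will be expressed through the kernel
$$Q(z,w)=\sum_x\frac{2i\,G'_{xx}(z)\overline{G'_{xx}(w)}}{G_{xx}(z)-\overline{G_{xx}(w)}}.$$
Write $G_{xx}=(V_x-h_x)^{-1}$. Then $|\varrho_x|=\eta|h_x'|/\operatorname{Im}h_x$ does not depend on $V_x$. By (6), a weight $\operatorname{Im}G_{xx}$ in a moment of $|\varrho_x|$ therefore costs only a constant. Proposition 6 and $|\varrho_x|\le1$ give, also for $N\eta<1$,
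$$\mathbb E\,Q(z,z)\le C\min\big(N\eta^{-2},\ N\eta^{2\theta-2}+\eta^{-3}\big). \tag{16}$$

**Proposition 7.** *Let $z,w\to E$ and $\gamma'\to\gamma$. Suppose that both imaginary parts $\eta_z,\eta_w$ satisfy $N\eta\to\infty$ and $N\eta^{1+2\theta}\to0$. Then*
$$(\eta_z\eta_w)^{3/2}\,\mathbb E\Big|Q(z,w)+\frac{8i}{(z-\bar w)^3}\Big|\to0.$$

*Proof. Step 1: a limiting array.* In this regime $s\asymp M^{-1/2}$. Join $z$ to $w$ by going up to height $\max(\eta_z,\eta_w,|z-w|)$, across, and down. Along this path $\int s\,|dz|/\eta\to0$. Since $|(1/g_e)'|\le1+|u_e|\,|1/g_e|/\eta$, Propositions 3 and 6 and Gronwall's inequality give $g_e(z)-g_e(w)\to0$ in probability.

Sample edges $f_1,f_2,\dots$, and put $g_a=g_{f_a}$ and $v_a=(1,g_a)^T/\sqrt{y_a}$. At the point $z$ define
$$\xi_{aa}=\sqrt M\,u_{f_a},\qquad \xi_{ab}=\sqrt M\,\eta\,v_a^TG'_{f_af_b}v_b\quad(a\ne b).$$
Define $\zeta_{ab}$ in the same way at $w$.

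Let $Z$ be the block with finitely many of these edges cut. The matrices $\mathbf g_{f_a}$ are tight in $\mathfrak S$. All off-diagonal entries, and $\eta$ times all derivatives, are $O(M^{-1/2})$ in probability. Differentiate (13), with $B=\sigma$, and drop products of two small factors. At the first ends of the edges this gives
$$\sqrt M\,\eta Z'_{ab}=\sqrt{y_ay_b}\,\xi_{ab}+o(1).$$
Along a subsequence, $(g_a,\xi_{ab},\zeta_{ab})$ converges in law to an exchangeable array. Its $g_a$ are i.i.d. with law $\mu$. Its other entries lie in $L^{5/2}$, by (10), (15), Proposition 6 and Fatou's lemma.

*Step 2: invariance under merging.* Insert an edge of depth one using $f_1,\dots,f_m$, and give it the index $0$. In the limit, the Schur complement formula gives $g_0$ by (2), and
$$\xi_{0b}=-\sum_i\alpha_i\xi_{ib},\qquad \xi_{00}=\sum_{i,j}\alpha_i\alpha_j\xi_{ij}. \tag{17}$$
The same formulas hold for $\zeta$, and the other entries are unchanged. The unchanged entries show that graphs of size $N+O(1)$ have the same limiting array. Hence replacing the indices $1,\dots,m$ by $0$ preserves its law.

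Let $\mathcal I$ be generated by the limits of empirical averages over the array. Given $\mathcal I$, subarrays on disjoint index sets are independent [23]. Merging does not change these limits, so the invariance also holds given $\mathcal I$.

*Step 3: off-diagonal entries are centered.* Let $\phi\in C_c(\mathbb H)$. In the finite graph, the average over $f_b$ of $\phi(g_b)G'_{f_af_b}v_b$ is the restriction to $f_a$ of $N^{-1}G^2\psi$, where $\psi$ has bounded entries. After multiplication by $\sqrt M\eta$, its mean square over $f_a$ is at most $C/M$, because $\|G\|\le1/\eta$.

The individual terms, so normalized, have bounded second moments, since
$$\eta^3\sum_{x'}|G'_{xx'}|^2\le\operatorname{Im}G_{xx}. \tag{18}$$
As $v_a$ is tight, the averages $k^{-1}\sum_{b=2}^{k+1}\phi(g_b)\xi_{1b}$ in the limiting array tend to zero in probability, hence in $L^2$. By exchangeability, $\xi_{12}$ has mean zero given $\mathcal I$, $g_2$ and all entries not involving the index $2$. The same holds for $\zeta_{12}$.

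*Step 4: covariances.* Condition on $\mathcal I$, and let $\kappa(g_1,g_2)=\mathbb E[\xi_{12}\bar\zeta_{12}\mid g_1,g_2]$. By (17) and Step 3,
$$\kappa(g_0,g_b)=\mathbb E\Big[\sum_ip_i\kappa(g_i,g_b)\Bigm| g_0,g_b\Big].$$
Lemma 2(a) and symmetry show that $\kappa$ is a constant, which may depend on $\mathcal I$.

The function $f(g_1)=\mathbb E[\xi_{11}\mid g_1]$ satisfies $f(g_0)=\mathbb E[\mathcal Tf\mid g_0]$, so it vanishes by Lemma 2(c). The same holds for $\zeta_{11}$. Consequently $\lambda(g_1)=\mathbb E[\xi_{11}\bar\zeta_{11}\mid g_1]$ satisfies
$$\lambda(g_0)=\mathbb E\Big[\sum_ip_i^2\lambda(g_i)+2\kappa\sum_{i\ne j}p_ip_j\Bigm|g_0\Big].$$
Since $\sum p_i=1$, Lemma 2(a) applied to $\lambda-2\kappa$ gives $\lambda=2\kappa$.

Uniform vertices are obtained by merging $m+1$ indices, with the same formulas (17). So the normalized derivatives $\sqrt M\eta G'_{xx'}/(\operatorname{Im}G_{xx}\operatorname{Im}G_{x'x'})^{1/2}$ at $z$ and $w$ have limiting conditional covariance $2\kappa$ at one vertex and $\kappa$ at two independent vertices.

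*Step 5: empirical averages.* Put
$$\hat Q=(\eta_z\eta_w)^{3/2}Q(z,w),\qquad \hat W=(\eta_z\eta_w)^{3/2}N^{-1}\sum_{x,x'}G'_{xx'}(z)\overline{G'_{xx'}(w)}.$$
These are averages over one and two uniform vertices. We check that the averaged variables are uniformly integrable.

- $\operatorname{Im}G_{xx}$ is uniformly integrable. Its mean on $\{\operatorname{Im}G_{xx}>L\}$ is at most $C\,\mathbb P(\operatorname{Im}h_x<1/L)$, and $\operatorname{Im}h_x$ has a positive limit in law.
- For $\hat Q$, it suffices to consider $M|\varrho_x|^2\operatorname{Im}G_{xx}$ at $z$ and at $w$. Combine the previous point with $\mathbb E[|\sqrt M\varrho_x|^{5/2}\operatorname{Im}G_{xx}]\le C$.
- For $\hat W$, it suffices to consider $N\eta^3|G'_{xx'}|^2$. Where $\operatorname{Im}G_{xx}$ and $\operatorname{Im}G_{x'x'}$ are both at most $L$, use (14). Elsewhere use (18) and the first point.

Both averages are thus approximated in $L^1$, uniformly in $N$, by averages over many sampled vertices. By Step 4, $(\hat Q,\hat W)$ converges in law to $(2\kappa\bar y,\kappa\bar y^2)$, where $\bar y>0$ is the limit of $\mathbb E\operatorname{Im}G_{xx}$. Hence $\hat Q-2\hat W/\bar y\to0$ in $L^1$. In the same way, $F=N^{-1}\operatorname{Tr}G$ satisfies $\operatorname{Im}F\to\bar y$ in $L^1$.

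*Step 6: normalization.* Differentiating the resolvent identity gives
$$\frac{\hat W}{(\eta_z\eta_w)^{3/2}}=-2\,\frac{F(z)-\overline{F(w)}}{(z-\bar w)^3}+\frac{F'(z)+\overline{F'(w)}}{(z-\bar w)^2}.$$
By Proposition 6, $\mathbb E|F'|\le Cs/\eta$, so the second term is negligible. Integrating this bound along the path of Step 1 gives $F(z)-F(w)\to0$ in $L^1$. Thus $F(z)-\overline{F(w)}\to2i\bar y$. The factor $\bar y$ cancels in $2\hat W/\bar y$, and the proposition follows. ∎

## V. Spectral correlations

### A. An exact representation

Realize the $\mathsf C_x$ as the values at time $\gamma$ of independent Cauchy processes, with Lévy measure $dv/(\pi v^2)$. Let $G_t$ and $Q_t$ refer to the Hamiltonian at time $\gamma-t$, which has Cauchy width $\gamma-t$.

The resolvent is bounded and holomorphic in each potential in the lower half-plane. Averaging over the remaining increments therefore gives Lloyd's identity: the conditional mean of $G(z)$ at time $\gamma-t$ is $G_t(z+it)$. Thus $\operatorname{Tr}G_t(z+it)$ is a purely discontinuous martingale as $t$ decreases from $\gamma$ to $0$.

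A jump $v$ at site $x$ changes the trace by $-vG'_{xx}/(1+vG_{xx})$. For $a,b\in\mathbb H$, residues give
$$\int\frac{dv}{\pi(1+va)(1+v\bar b)}=\frac{2i}{a-\bar b},\qquad\int\frac{dv}{\pi(1+va)(1+vb)}=0.$$
So $Q_t(z+it,w+it)$ is the density of the predictable bracket between the trace at $z$ and the conjugate trace at $w$. In particular, $Q$ is a positive semidefinite kernel. Without conjugation the bracket vanishes.

Let $\Gamma$ run from the left end of $I_N$ up to height $\omega$, across, and down to the right end. Almost surely $n=\pi^{-1}\operatorname{Im}\int_\Gamma\operatorname{Tr}G\,dz$. Let $n_0$ be the mean of $n$ given the graph and $U$. Then
$$\operatorname{Var}n=\operatorname{Var}n_0+\mathbb E\int_0^\gamma q(t)\,dt,\qquad q(t)=\frac1{2\pi^2}\int_\Gamma\int_\Gamma Q_t(z+it,w+it)\,dz\,d\bar w. \tag{19}$$

### B. Level number fluctuations: proof of the theorem

We work in the configuration model until the last step of part (a).

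*The coefficient $A_1$.* For fixed $t>0$, local convergence to the Bethe lattice shows that $N^{-1}Q_t(z+it,w+it)$ converges in $L^1$ to the integrand in (3), as $N\to\infty$ and $z,w\to E$. The summands are bounded by $t^{-3}$. By (16), the limit is $O(t^{2\theta-2})$ for small $t$, which is integrable because $\theta>\frac12$.

For positivity, write $\mathcal G'=\mathcal G^2(1+\sum_ig_i')$. Here $g_i'$ is $g_i^2$ times a factor independent of the potential $V_i$ at the root of the $i$-th branch. If $\mathcal G'$ vanished almost surely, varying $V_i$ would force $g_i'=0$ for all $i$. Then $\mathcal G'=\mathcal G^2\ne0$, a contradiction.

*The bracket.* We claim that
$$\Sigma_*^{-1}\int_0^\gamma q(t)\,dt\to1\ \text{ in }L^1,\qquad \Sigma_*=\frac2{\pi^2}\ln(N\omega)+A_1N\omega^2. \tag{20}$$
Fix a small $t_0$. Minkowski's inequality along $\Gamma$ and (16) give
$$\mathbb E\,q(t)\le C\begin{cases}N\ln^2\frac{2}{Nt},&t\le1/N,\\ t^{-1}+N\omega^{2\theta},&1/N\le t\le\omega,\\ \omega^2(t^{-3}+Nt^{2\theta-2}),&\omega\le t\le t_0.\end{cases} \tag{21}$$
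The first range contributes $O(1)$ to the integral. The third contributes $O(1+N\omega^2t_0^{2\theta-1})$. By the previous paragraph, the range $t\ge t_0$ gives the term $A_1N\omega^2$ when $N\to\infty$ and then $t_0\to0$.

It remains to treat $1/N\le t\le\omega$, and we may pass to subsequences. If $\omega\ge N^{-1/2}\ln N$, this range contributes $O(\ln N+N\omega^{1+2\theta})=o(N\omega^2)$. The logarithm in $\Sigma_*$ is then negligible too.

Otherwise $N\omega^{1+2\theta}\to0$. Choose $L\to\infty$ with $\ln L=o(\ln N\omega)$. By (21), the range $t\le L/N$ is negligible. For $L/N\le t\le\omega$, Proposition 7 applies uniformly on $\Gamma+it$. Integrating $-8i(z-\bar w+2it)^{-3}$ gives, uniformly in $L^1$,
$$q(t)=\frac2{\pi^2}\,\frac{\omega^2}{t(\omega^2+4t^2)}+o(1/t).$$
The integral of this over $[L/N,\omega]$ is $(2/\pi^2+o(1))\ln(N\omega)$. This proves (20).

*The initial term.* We have $n_0=\omega\operatorname{Tr}f_N(H_0+U)$. On a bounded interval containing the spectrum, $f_N$ converges in $C^1$ to $\gamma/[\pi((\lambda-E)^2+\gamma^2)]$.

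For any $C^1$ function $f$, one switching or one change of $U_x$ alters $\operatorname{Tr}f(H_0+U)$ by at most $C\|f'\|_\infty$, by interlacing. Exposing the pairing and the $U_x$ one at a time gives $\operatorname{Var}\operatorname{Tr}f\le CN\|f'\|_\infty^2$ [24]. We may therefore approximate by polynomials.

For a polynomial, the mean of the trace given the graph differs from a constant by at most a multiple of the number of short cycles, which is bounded in $L^2$. Given the graph, the trace is a sum of bounded local terms with bounded dependency degree. Its variance divided by $N$ converges to the corresponding constant on the tree, and the central limit theorem for such sums applies.

Hence $A_0$ exists and vanishes for $U=0$. Moreover, $(n_0-\mathbb En_0)/(\omega\sqrt N)$ converges, in law and in variance, to a Gaussian of variance $A_0$.

*Simple graphs and Gaussian fluctuations.* The configuration model is simple with probability bounded away from zero, and it is then uniform [24]. Conditioning on this event preserves the martingale, the $L^1$ limit (20), and the argument for $n_0$. Equation (19) now gives (4).

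The martingale for $n$ is the trace of a unimodal function with values in $[0,1]$. By interlacing, its jumps are at most one, while $\Sigma_*\to\infty$. A martingale started at zero, with uniformly vanishing jumps and total predictable bracket tending to one in probability, is asymptotically standard Gaussian [25]. Apply this to $(n-n_0)/\sqrt{\Sigma_*}$ conditionally on the graph and $U$. The limit is independent of $n_0$, which completes part (a).

*Part (b).* The bracket density is now $\frac12\eta^2Q_t(z+it,z+it)$. As above, the initial term and the range $t\ge t_0$ give $\pi^2AN\eta^2$. If $N\eta^2\to\infty$, the rest is negligible by (16).

If $N\eta^2$ is bounded, fix a large $L$. By (16), the range $L\eta\le t\le t_0$ contributes $O(L^{-2}+t_0^{2\theta-1})$. By Proposition 7, the range $t\le L\eta$ contributes
$$\int_0^{L\eta}\frac{\eta^2\,dt}{2(\eta+t)^3}+o(1),$$
which tends to $\frac14$ as $L\to\infty$. All errors are in $L^1$, so the result transfers to simple graphs. ∎

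## VI. Summary

For the Anderson model on RRG with bounded-plus-Cauchy disorder, we have determined the level number variance at every delocalized energy and on all scales $1/N\ll\omega\ll1$. The main findings are as follows.

- The Dyson–Mehta term holds with its universal coefficient. The coefficient comes from current conservation, which fixes the ratio $2$ between diagonal and off-diagonal fluctuations, and from the resolvent identity, which fixes their size.
- The term $AN\omega^2$ is generated at broadenings of order one, where the graph looks like the Bethe lattice. It overtakes the logarithm at $\omega\asymp(\ln N/N)^{1/2}$. For a Lorentzian window the crossover is at $N^{-1/2}$.
- The level number is asymptotically Gaussian on both sides of the crossover and within it.

Two parts of the picture in Ref. [6] are not proved here. First, $A$ is predicted to grow like the correlation volume $N_\xi$ at the transition, with a nearly Poissonian regime for $\omega\gg1/N_\xi$. Our constants depend on $E$ and say nothing about this limit. Second, pure box disorder is not covered. The estimates of Secs. III and IV use only a bounded density and a fractional moment of the potential, but the representation (19) needs the Cauchy component.
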